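# When Can Memorization Be Erased? A Geometric Characterization of Stochastic Projection and Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the normed spaces in which memorization can be removed from a trained linear model by post-processing alone. Sefidgaran, Nadjahi and Zaidi [2025] showed that, in Euclidean space of any dimension, a random projection followed by quantization does this for every learning algorithm. We prove that the existence of such a scheme characterizes Euclidean space up to isomorphism, and we find exactly what is gained by relaxing it. If the output must be a linear model but no projection is required, erasure is possible if and only if the data space embeds into $L_s$ for some $1<s\le 2$. If the projection is kept but the output may be nonlinear, the same condition falls on the model space. With neither restriction, the condition is that the space be uniformly curved in the sense of Pisier. Furthermore, we compute how much information survives the best post-processing that changes predictions by $\epsilon$. For $1<p<\infty$, it is $\Theta(\epsilon^{-\max(p,2)})$ for $\ell_p$ models and $\Theta(\epsilon^{-\max(p,p/(p-1))})$ for Schatten-$p$ models, although the two problems have the same statistical rate.

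## 1 Introduction

A central question in learning theory is how much a trained model reveals about its training data. The conditional mutual information (CMI) framework [2] measures this quantity and relates it to the generalization error. Tracing attacks [3] give it an operational meaning: an adversary who sees the model tries to recognize the training samples. Attias et al. [4] proved that, for the linear loss over a high-dimensional Euclidean ball, every sample-optimal learner can be traced on a constant fraction of its data. Voitovych et al. [5] established analogous results in $\ell_p$ geometries.

Sefidgaran, Nadjahi and Zaidi [1] found a way around the Euclidean result. They project the trained model onto a random low-dimensional space, quantize it there, and map it back. The new model leaves the unit ball, but it predicts almost like the old one and cannot be traced on a constant fraction of the data [1, Theorem 6]. This operation uses neither the data, nor their distribution, nor any knowledge of the algorithm. It therefore works even against training code that hides the data in the weights on purpose [6].

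The traceability results extend to other norms, so it is natural to ask whether the remedy does too. *For which norms can memorization be erased after training, and at what price?* The scheme of [1] has two structural features: it begins with a linear projection, and it ends with a linear model. We answer the question with both features, with either one, and with neither.

The closest earlier results come from communication complexity. Euclidean inner products can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2})$ bits [7]. Andoni, Błasiok and Filtser [8] studied this task for symmetric norms. For $\ell_p^D$, they placed its one-way complexity between $\epsilon^{-\max(p,2)}$ and $\epsilon^{-\max(p,2)}\log(D/\epsilon)$. For the different task of estimating distances, Andoni, Krauthgamer and Razenshteyn [9] showed that constant-size sketches are equivalent to embeddings into $L_s$ with $s<1$. Johnson and Naor [10] showed that the Johnson–Lindenstrauss lemma itself does *not* characterize Hilbert space. For Schatten-$p$ models, the rank-one instances of quantum communication [11] give, after rescaling, a lower bound of order $\epsilon^{-p'/2}$, where $p'=p/(p-1)$; see [12, 13] for related separations.

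Our contributions are the following.

- We characterize dimension-free erasure in all four settings (Theorem 1). In particular, a scheme of the kind used in [1] exists only for norms that are uniformly isomorphic to Euclidean ones.
- We construct optimal erasers for $\ell_p$ models, $1<p<\infty$ (Theorem 2). This also removes the logarithmic factor, and with it the dimension, from the bound of [8].
- We determine the optimal cost for Schatten-$p$ models (Theorem 3). For $p<2$ the exponent is $p'$, twice what the rank-one instances give.
- We deduce, up to a logarithmic factor, the distortion at which tracing passes from recovery of the whole dataset to recovery of a vanishing fraction (Corollary 2).

## 2 Notation and Background

Let $X$ be a finite-dimensional real normed space. The data lie in its unit ball $\mathcal Z$, the models lie in the unit ball $\mathcal W$ of the dual space $X^*$, and the loss is $\ell(z,w)=-\langle w,z\rangle$. For Euclidean $X$, this is the problem $\mathcal P_{cvx}^{(D)}$ of [1, 4]. A learning algorithm maps $S_n\sim\mu^{\otimes n}$ to a model $W\in\mathcal W$.

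We write $p'$ for the exponent conjugate to $p$, and $\mathrm{cl}(t)$ for the point of $[-1,1]$ nearest to $t$. Logarithms are natural. Constants in $O_p$ and $\Theta_p$ depend only on $p$.

**Definition 1 (Tracing [1, 4]).** An adversary knows $\mu$, sees a released output and one data point, and decides whether to flag that point. It uses fresh coins for each point. It *$(m,q,\xi)$-traces* the data if it flags at least $m$ training samples with probability at least $q$, and flags any of $n$ fresh samples with probability at most $\xi$.

### 2.1 Erasers

**Definition 2 (Eraser).** An *eraser* consists of a Markov kernel $w\mapsto K_w$ from $\mathcal W$ to a standard Borel space, and a measurable prediction rule $f(u,z)$. Given $w$, it releases $U\sim K_w$, which includes any public randomness. Its *distortion* and its *cost* are, respectively,

$$\sup_{w\in\mathcal W,\,z\in\mathcal Z}\mathbb E_{U\sim K_w}\big|f(U,z)-\langle w,z\rangle\big|
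\qquad\text{and}\qquad
\inf_\pi\sup_{w\in\mathcal W}D_{KL}(K_w\|\pi).$$

It *leaks $n$ samples at level $\xi$* if, for some learning algorithm on $n$ samples and some $\mu$, an adversary who sees $U$ can $(n,1/2,\xi)$-trace the data.

**Definition 3 (Linear and projected erasers).** An eraser is *linear* if $f(u,z)=\langle\hat w(u),z\rangle$ for some $\hat w(u)\in X^*$, whose norm is unrestricted. It is *$d$-projected* if $U$ is a measurable function of $(\omega,A_\omega w)$, where $\omega$ is a random seed independent of $w$ and $A_\omega:X^*\to\mathbb R^d$ is linear.

The scheme of [1] is linear and $d$-projected. It has cost $O(d)$ and, by the proof of [1, Theorem 7], distortion $O(d^{-1/2})$.

The absolute value in the definition of distortion is essential. Adding centered Gaussian noise of very large variance preserves the *expected* generalization error of a linear loss, in any norm and at arbitrarily small cost, but it destroys the predictions.

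### 2.2 Geometric conditions

Let $\mathcal X$ be a family of finite-dimensional normed spaces. It *embeds into $L_s$* if there is $M$ such that every member is $M$-isomorphic to a subspace of an $L_s$ space. It is *Euclidean* if it embeds into $L_2$. We write $\mathcal X^*$ for the family of duals. The next definition is the matrix form of a notion due to Pisier [14].

**Definition 4 (Uniformly curved).** Consider finite real matrices $T$ with spectral norm $\|T\|\le\delta$ and with $\|(|T_{ij}|)\|\le1$. Let $\Delta_X(\delta)$ be the supremum of their norms as operators on $\ell_2(X)$. The family $\mathcal X$ is *uniformly curved* if $\sup_{X\in\mathcal X}\Delta_X(\delta)\to0$ as $\delta\to0$.

## 3 A characterization of dimension-free erasure

Our main result is the following theorem, proved in Appendix C. For projected erasers, $d$ may depend on $\epsilon$ but not on $X$.

**Theorem 1.** *Fix a family $\mathcal X$ and one of the four classes of erasers in the table below. The following are equivalent.*

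**(a)** *For every $\epsilon>0$ there is $n$ such that every $X\in\mathcal X$ has an eraser in the class, of distortion at most $\epsilon$, that does not leak $n$ samples at level $1/4$.*

**(b)** *For every $\epsilon>0$ there is $C$ such that every $X\in\mathcal X$ has an eraser in the class of distortion at most $\epsilon$ and cost at most $C$.*

**(c)** *The corresponding geometric condition holds:*

| Class of erasers | Geometric condition |
|---|---|
| Linear and projected | $\mathcal X$ is Euclidean |
| Linear | $\mathcal X$ embeds into $L_s$ for some $s\in(1,2]$ |
| Projected | $\mathcal X^*$ embeds into $L_s$ for some $s\in(1,2]$ |
| Unrestricted | $\mathcal X$ is uniformly curved |

*In the first three rows, it suffices to assume (a) for $\epsilon=1/8$.*

Condition (a) asks very little: for a single sample size, however large, the adversary should be unable to recover the *entire* training set with probability $1/2$. Condition (b) bounds the CMI of every algorithm by a constant that is independent of both $n$ and the dimension. There is thus no intermediate regime.

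The main step of the proof turns a projection into an embedding (Lemma 4). Suppose that a projection determines all inner products. Then it must detect a shift by any unit vector, even in the presence of a small Gaussian perturbation. The strength of this detection is an $L_s$ norm that dominates the given norm. We choose the perturbation so that the reverse inequality holds on average, and conclude by minimax. A linear eraser of bounded cost yields a projection of the *data*, so the same lemma applies to it with $X$ and $X^*$ exchanged.

Gaussian shifts were used against linear sketches in [15]. Our perturbation is modelled on the LePage series [16], and the role played by type is familiar from the theory of subspaces of $L_1$ that began with Rosenthal [17]. The last row rests on the link between communication and approximate factorization norms [18].

## 4 Application to vector and matrix models

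Let $\mathsf S_p^D$ be the space of real $D\times D$ matrices, normed by the $\ell_p$ norm of the singular values and paired by $\langle w,z\rangle=\operatorname{tr}(w^\top z)$. We speak of *$\ell_p$ models* when $X^*=\ell_p^D$, and of *Schatten-$p$ models* when $X^*=\mathsf S_p^D$.

For $1<p<\infty$, both data spaces have type $\min(p',2)$ [19]. The two problems therefore have the same dimension-free rate of uniform convergence, $n^{-1/\max(p,2)}$. The results of this section are proved in Appendix D.

**Corollary 1.** *As $D$ ranges over all dimensions, the conditions of Theorem 1 hold exactly for the following $p\in[1,\infty]$.*

| Class of erasers | $\ell_p$ models | Schatten-$p$ models |
|---|---|---|
| Linear and projected | $p=2$ | $p=2$ |
| Linear | $2\le p<\infty$ | $p=2$ |
| Projected | $1<p\le2$ | $p=2$ |
| Unrestricted | $1<p<\infty$ | $1<p<\infty$ |

Denote by $\mathsf C_\epsilon(X^*)$ the infimum of the cost over all erasers of distortion at most $\epsilon$.

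### 4.1 The cost of erasure for $\ell_p$ models

**Theorem 2.** *For $1<p<\infty$, as $\epsilon\to0$,*

$$\sup_D\mathsf C_\epsilon(\ell_p^D)=\Theta_p\big(\epsilon^{-\max(p,2)}\big).$$

*For $p\ge2$, this order is attained by a linear eraser.*

For $p>2$, the eraser draws a heavy-tailed noise vector and changes the signs of a few large coordinates to agree with $w$. It never releases a magnitude that depends on $w$. The lower bound is the usual indexing argument, as in [8].

### 4.2 The cost of erasure for Schatten-$p$ models

**Theorem 3.** *For $1<p<\infty$, as $\epsilon\to0$,*

$$\sup_D\mathsf C_\epsilon(\mathsf S_p^D)=\Theta_p\big(\epsilon^{-\max(p,p')}\big).$$

Matrix models are thus polynomially harder to erase than vector models for every $p\in(1,2)$, and the gap between the exponents is unbounded as $p\to1$. In the hard instance, the model and the data point are multiples of projections onto two subspaces of large dimension, and the prediction reveals whether the subspaces are nested.

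## 5 Memorization

We now relate the cost of an eraser to the number of samples that can be traced. The next proposition is proved in Appendix A.

**Proposition 1.** *Consider an eraser of distortion at most $\epsilon$.*

**i)** *Suppose that its cost is at most $C$. Then, for every algorithm and every $\mu$, the release has CMI at most $C$, and any adversary that $(m,q,\xi)$-traces the data, with $m\ge1$, satisfies*

$$q\le\xi+\frac{C+1+2\log(m+1)}{m}.$$

**ii)** *Let $\xi\in(0,1)$. If $\mathsf C_{2\epsilon}(X^*)>3n\log(2n/\xi)$, the eraser leaks $n$ samples at level $\xi$. The leaking algorithm can be chosen to minimize the empirical risk to within any prescribed positive tolerance.*

Combining this with Theorems 2 and 3 gives the following threshold.

**Corollary 2.** *Let $1<p<\infty$. Put $a=\max(p,2)$ for $\ell_p$ models and $a=\max(p,p')$ for Schatten-$p$ models.*

**i)** *If $\epsilon_n n^{1/a}\to\infty$, there are erasers of distortion at most $\epsilon_n$ after which every algorithm has CMI $o(n)$, uniformly in $D$ and $\mu$. For fixed $q>\xi$, only $m=o(n)$ samples can be traced.*

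**ii)** *There is $c_p>0$ such that, if $\epsilon\le c_p\,(n\log(2n/\xi))^{-1/a}$ and $D$ is large enough, every eraser of distortion at most $\epsilon$ leaks $n$ samples at level $\xi$.*

For $\ell_p$ models, any distortion of larger order than the statistical error suffices. For Schatten-$p$ models with $p<2$, the statistical error is $n^{-1/2}$, but the distortion must be about $n^{-1/p'}$ merely to prevent recovery of the whole dataset.

## 6 Implications and Concluding Remarks

**One-way communication**

By Lemma 2 and the rejection sampling of Appendix C.2, an eraser of cost $C$ and distortion $\epsilon$ gives a public-coin one-way protocol with $O(C+1)$ bits. The protocol estimates $\langle w,z\rangle$ to within $8\epsilon$ with probability at least $2/3$. Theorem 2 therefore closes the gap left in [8] for $\ell_p$ in high dimension, and Theorem 3 gives dimension-free protocols for the Schatten classes.

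**Concluding remarks**

We have shown that the erasure scheme of [1] is a Euclidean phenomenon, and that each of its relaxations corresponds to a known class of normed spaces.

Our lower bounds concern post-processing that does not see the data and must work for every algorithm. They do not assert that every learner memorizes in these spaces. We have also not optimized the dimension needed in Theorem 3.

One question remains in the last row of Theorem 1: does erasure at one small constant distortion imply erasure at every distortion, as it does in the other three rows?

## References

[1] M. Sefidgaran, K. Nadjahi, A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. *NeurIPS*, 2025.

[2] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[3] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

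[4] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization and memorization. arXiv:2402.09327, 2024.

[5] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.

[6] C. Song, T. Ristenpart, V. Shmatikov. Machine learning models that remember too much. *CCS*, 2017.

[7] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.

[8] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023.

[9] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.* 47, 2018.

[10] W. B. Johnson, A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom.* 43, 2010.

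[11] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[12] B. Klartag, O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640, 2010.

[13] R. Anselm, S. Kundu, O. Lalonde, A. Nayak. An exponential separation between entanglement-assisted and unassisted one-way quantum communication. arXiv:2610.02099, 2026.

[14] G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. Amer. Math. Soc.* 208, 2010.

[15] A. Andoni, H. L. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. *ICALP*, 2013.

[16] R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. *Ann. Probab.* 9, 1981.

[17] H. P. Rosenthal. On subspaces of $L^p$. *Ann. of Math.* 97, 1973.

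[18] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms* 34, 2009.

[19] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Math.* 50, 1974.

[20] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris* 277, 1973.

[21] S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44, 1972.

[22] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[25] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

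[26] A. Feinstein. A new basic theorem of information theory. *IRE Trans. Inform. Theory* 4, 1954.

[27] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53, 2006.

[28] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[29] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

# Appendices

- Appendix A lists the classical results that we use, establishes two basic lemmas, and proves Proposition 1.
- Appendix B constructs erasers for $\ell_p$ models.
- Appendix C proves Theorem 1.
- Appendix D proves the results of Section 4.

## A Preliminaries and proof of Proposition 1

### A.1 Classical results

Below, the $g_i$ are independent standard Gaussians. A space has *type $p$ with constant $T$* if $\mathbb E\|\sum g_ix_i\|\le T(\sum\|x_i\|^p)^{1/p}$ for all finite sequences $(x_i)$.

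**(F1)** For every $k$ there are $p\in(1,2]$ and $T$ such that every normed space with no subspace $2$-isomorphic to $\ell_1^k$ has type $p$ with constant $T$. This is the theorem of [20], whose proof by submultiplicativity gives constants that depend only on $k$.

**(F2)** For $1<s\le2$, subspaces of $L_s$ have cotype 2 and quotients of $L_{s'}$ have type 2. A space of type 2 and cotype 2 is isomorphic to a Hilbert space, with a constant that depends only on the type and cotype constants [21].

**(F3)** Let $\psi$ be a real matrix with $\sum\psi_{ij}a_ib_j\le\eta$ for all sign vectors $a,b$. Then there are probability vectors $\alpha,\beta$ such that, for all real $a,b$,
$$\sum\psi_{ij}a_ib_j\le2\eta\Big(\sum\alpha_ia_i^2\Big)^{1/2}\Big(\sum\beta_jb_j^2\Big)^{1/2}.$$
This is Grothendieck's theorem [22].

**(F4)** A polynomial $h$ of degree at most $k$ in independent fair signs, or in independent standard Gaussians, satisfies $\|h\|_m\le(m-1)^{k/2}\|h\|_2$ for $m\ge2$, and $\|h\|_2\le e^k\|h\|_1$ [23].

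**(F5)** Let $h_1,\dots,h_m$ be functions of independent variables, with each variable entering exactly two of them. Then $\mathbb E\prod|h_j|\le\prod\|h_j\|_2$ [24].

**(F6)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ [25].

### A.2 Two basic lemmas

For any random input $W$, the mutual information $\mathsf I(W;U)$ is at most the cost. Also, replacing $f$ by $\mathrm{cl}(f)$ does not increase the distortion.

**Lemma 1.** *Suppose that $z_1,\dots,z_k\in\mathcal Z$ and $w_\sigma\in\mathcal W$, $\sigma\in\{\pm1\}^k$, satisfy $\langle w_\sigma,z_i\rangle=\lambda\sigma_i$ with $\lambda>0$. Then every eraser of distortion at most $\lambda/2$ has cost at least $k/8$. Such points exist with $\lambda=1/2$ if $X$ contains a $2$-isomorphic copy of $\ell_1^k$, or if $X^*$ contains one of $\ell_1^{2^k}$.*

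*Proof.* Draw $\sigma$ uniformly and put $R=\sum_i\sigma_i\,\mathrm{cl}(f(U,z_i)/\lambda)$. Then $\mathbb ER\ge k/2$. If $U$ were independent of $\sigma$, we would have $\mathbb Ee^{R/2}\le e^{k/8}$. The Donsker–Varadhan inequality gives $\mathsf I(\sigma;U)\ge k/4-k/8$.

A $2$-isomorphic copy of $\ell_1^N$ provides vectors $x_1,\dots,x_N$ in the unit ball with $\|\sum a_jx_j\|\ge\frac12\sum|a_j|$. By Hahn–Banach, any pattern of values $\pm1/2$ on these vectors is realized by a functional of norm at most one. This gives the last assertion in both cases. ∎

Call an eraser *$\Lambda$-dominated* if $K_w\le\Lambda\pi$ for some probability measure $\pi$ and all $w$. Its cost is then at most $\log\Lambda$. We write $k(w,u)\in[0,\Lambda]$ for a jointly measurable density of $K_w$ with respect to $\pi$.

**Lemma 2.** *An eraser of distortion at most $\epsilon$ can be replaced by a $\Lambda$-dominated eraser with the same prediction rule and distortion at most $2\epsilon$, where*

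**i)** *$\Lambda=2e^{2C+2}$, if its cost is less than $C$;*

**ii)** *$\Lambda=2\lceil n^2/\xi\rceil^n$, if it does not leak $n$ samples at level $\xi$.*

*Proof.* It suffices to find a measure $\nu$ of mass at most $\Lambda/2$ such that the minimum $K_w\wedge\nu$ has mass at least $1/2$ for every $w$. Indeed, normalizing $K_w\wedge\nu$ then gives a kernel bounded by both $2K_w$ and $2\nu$.

**Part i.** Choose $\pi$ with $D_{KL}(K_w\|\pi)\le C$ for all $w$. Under $K_w$, the positive part of $\log(dK_w/d\pi)$ has mean at most $C+1$. By Markov's inequality, $\nu=e^{2C+2}\pi$ has the required property.

**Part ii.** We build a code greedily, in the manner of [26]. Let $M=\lceil n^2/\xi\rceil$, $N=M^n$ and $\nu_0=0$. As long as some $K_w\wedge\nu_j$ has mass less than $1/2$, set $w_{j+1}=w$ and $\nu_{j+1}=\nu_j\vee K_w$. Each step adds mass in $(1/2,1]$. If the process stops at some $j<N$, take $\nu=\nu_j$.

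Otherwise, $\nu_N$ has mass greater than $N/2$. Partition the space of releases into sets $D_1,\dots,D_N$ with $\nu_N=K_{w_j}$ on $D_j$. Then
$$\frac1N\sum_{j=1}^N K_{w_j}(D_j)>\frac12.$$

Let $\mu$ be uniform on $M$ distinct points of $\mathcal Z$, and number the $N$ possible datasets. The algorithm outputs $w_j$ on the $j$th dataset. When $U\in D_j$, the adversary flags exactly the points of the $j$th dataset. It flags all the training samples with probability greater than $1/2$, and it flags one of $n$ fresh samples with probability at most $n^2/M\le\xi$. The eraser therefore leaks $n$ samples, a contradiction. ∎

### A.3 Proof of Proposition 1

**Part i.** The CMI is at most $\mathsf I(S_n;U)\le\mathsf I(W;U)\le C$.

Let $\rho(U)$ be the conditional probability that a fresh point is flagged. Put $t=\log(m+1)$ and $\mathcal G=\{n\rho(U)\le t\}$. Soundness gives $\xi\ge(1-e^{-t})\mathbb P(\mathcal G^c)$, so $\mathbb P(\mathcal G^c)\le\xi+1/m$.

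Let $N$ be the number of flagged training samples. If $U$ were independent of $S_n$, then $N$ would be conditionally binomial, and $\mathbb E\exp(N\mathbf 1_{\mathcal G})\le e^{(e-1)t}$. By Donsker–Varadhan, $\mathbb E[N\mathbf 1_{\mathcal G}]\le C+2t$. Hence $q\le\mathbb P(\mathcal G^c)+(C+2t)/m$, as claimed.

**Part ii.** If the eraser did not leak, Lemma 2 would give
$$\mathsf C_{2\epsilon}(X^*)\le\log\big(2\lceil n^2/\xi\rceil^n\big)\le3n\log(2n/\xi).$$
So the greedy process in that lemma runs for $N$ steps. Choose its $M$ points of norm at most $\eta$, and let the algorithm minimize the empirical risk on all other datasets. Its empirical risk is then always within $2\eta$ of the minimum. ∎

## B Erasers for $\ell_p$ models

**Lemma 3.** *Let $X^*=\ell_p^D$, with $1<p<\infty$, and let $0<\epsilon<1$. There are erasers of distortion at most $\epsilon$ of the following kinds, with all bounds independent of $D$.*

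**i)** *For $p=2$: linear and $d$-projected, with $d$ and the cost both $O(\epsilon^{-2})$.*

**ii)** *For $p<2$: $d$-projected, with $d$ and the cost bounded in terms of $p$ and $\epsilon$.*

**iii)** *For $p>2$: linear, with cost $O_p(\epsilon^{-p})$.*

**iv)** *For $p<2$: unrestricted, with cost $O_p(\epsilon^{-2})$.*

Part i is a variant of the scheme of [1]. The other parts borrow stable projections [27], the random scaling of precision sampling [28], and CountSketch [29].

*Proof.* In each case we describe a basic release, of cost $O_p(1)$, with an unbiased prediction. The eraser releases $N$ independent copies and averages their predictions, at cost $O_p(N)$. We use the symmetrization bound for independent integrable variables,

$$\mathbb E\Big|\sum_i(R_i-\mathbb ER_i)\Big|\le2\,\mathbb E\Big(\sum_iR_i^2\Big)^{1/2}.\tag{1}$$

**Part i.** Release a standard Gaussian vector $\theta$ and $Y=\langle w,\theta\rangle+g$, with $g$ an independent standard Gaussian. Predict $Y\langle\theta,z\rangle$. The cost is at most $1/2$ and the variance is at most $3$. Take $d=N=\lceil3/\epsilon^2\rceil$.

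**Part ii.** Let $\theta$ have independent coordinates with characteristic function $e^{-|t|^p}$. Release $\theta$ and $Y=\langle w,\theta\rangle+\zeta$, where $\zeta$ is independent standard Laplace noise. Comparing with $w=0$ bounds the cost by $\sup_w\mathbb E|\langle w,\theta\rangle|=\mathbb E|\theta_1|<\infty$.

By homogeneity, it suffices to define the prediction for $\|z\|_{p'}=1$. Put $v_j=\operatorname{sign}(z_j)|z_j|^{p'-1}$, so that $\|v\|_p=1$. Differentiating $\mathbb E\cos\langle v+tw,\theta\rangle=\exp(-\|v+tw\|_p^p)$ at $t=0$ gives

$$\mathbb E\big[\langle w,\theta\rangle\sin\langle v,\theta\rangle\big]=\frac pe\,\langle w,z\rangle.$$

Thus $(e/p)\,Y\sin\langle v,\theta\rangle$ is unbiased. Its moment of order $r=(1+p)/2$ is $O_p(1)$. By (1), the distortion with $d=N$ copies is $O_p(N^{1/r-1})$, which tends to zero.

**Common setup for Parts iii and iv.** Draw public independent variables $V_j$, uniform on $(0,1)$, and put

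$$A=\{j:V_j\le|w_j|^p\},\qquad s_j=\operatorname{sign}(w_j)\mathbf 1_{j\in A},\qquad y_j=z_jV_j^{-1/p'}.$$

Direct integration gives

$$\mathbb E|A|\le1,\qquad\mathbb E[s_jy_j]=p\,w_jz_j,\qquad\sum_j\mathbb P(|y_j|>t)\le t^{-p'}.\tag{2}$$

**Part iii.** Let $b_j=s_j$ for $j\in A$, and let the other $b_j$ be independent fair signs. Release $(V,b)$ and predict $p^{-1}\sum_jb_jy_j$. This prediction is linear in $z$ and unbiased. Comparing with uniform signs bounds the cost by $\sup_w\mathbb E|A|\log2\le\log2$.

Index the copies by $l$, and split each $|y_{jl}|$ at height $t_0=N^{1/p'}$. Since $1<p'<2$, (2) gives

$$\sum_{j,l}\mathbb E\min(|y_{jl}|,t_0)^2\le\frac{2t_0^2}{2-p'},\qquad\sum_{j,l}\mathbb E(|y_{jl}|-t_0)_+\le\frac{t_0}{p'-1}.$$

Apply (1) to the independent variables $b_{jl}y_{jl}$. The distortion is $O_p(t_0/N)=O_p(N^{-1/p})$, so $N=O_p(\epsilon^{-p})$ suffices.

**Part iv.** Put $B_k=\lceil2^{kp'}\rceil$. Draw further public randomness: a level $L$ with $\mathbb P(L=k)=2^{-k-1}$ for $k\ge0$, fair signs $\varepsilon_j$, and a uniformly random map $h:\{1,\dots,D\}\to\{1,\dots,B_L\}$. Release the public randomness and the list $(h(i),\varepsilon_is_i)_{i\in A}$.

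Compare this list with one of geometric length and uniform entries. The divergence is
$$\mathbb E\big[(|A|+1)\log2+|A|\log(2B_L)\big]=O_p(1).$$

Let $J_0=\{j:|y_j|>1\}$ and, for $k\ge1$, let $J_k=\{j:2^{-k}<|y_j|\le2^{1-k}\}$. From the release and $z$ one can compute

$$R=\sum_{j\in J_L}\varepsilon_jy_j\sum_{i\in A:\,h(i)=h(j)}\varepsilon_is_i.$$

Given $V$ and $L=k$, its mean is $\sum_{j\in J_k}s_jy_j$ and its variance is at most $2|A|B_k^{-1}\sum_{j\in J_k}y_j^2$. Hence the prediction $2^{L+1}R/p$ is unbiased. By Cauchy–Schwarz and the bound $\mathbb E[\,|A|\mid V_j]\le2$,

$$\mathbb E[R^2\mid L=k]\le2\,\mathbb E\sum_{j\in J_k}y_j^2\Big(\mathbf 1_{j\in A}+\frac2{B_k}\Big).$$

By (2), this is at most $6\cdot4^{1-k}$ for $k\ge1$. Since $p'>2$, it is at most $6p'/(p'-2)$ for $k=0$. The second moment of the prediction is therefore $p^{-2}\sum_k2^{k+1}\mathbb E[R^2\mid L=k]=O_p(1)$, and $N=O_p(\epsilon^{-2})$ suffices. ∎

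## C Proof of Theorem 1

Proposition 1(i), applied with $m=n$ large, shows that (b) implies (a). We prove the other two implications after the following lemma.

### C.1 From projections to embeddings

**Lemma 4.** *Let $Y$ be a finite-dimensional normed space of type $p\in(1,2]$ with constant $T$. Let $A_\omega:Y\to\mathbb R^d$ be a random linear map. Suppose that a measurable function $\varphi$ with values in $[-1,1]$ satisfies*

$$\big|\mathbb E_\omega\,\varphi(\omega,A_\omega x,y)-\langle y,x\rangle\big|\le\tfrac13$$

*for all $x$ and $y$ in the unit balls of $Y$ and $Y^*$. Then, for $1<s<p$, the space $Y$ is $M$-isomorphic to a subspace of $L_s$, with $M\le c(p,s)\,T\,d^{1/s}$.*

*Proof.* **A lower bound on the norm.** Let $G$ be a nondegenerate centered Gaussian vector in $Y$, independent of $\omega$, with $\mathbb E\|G\|\le1/100$. Let $\Sigma_\omega$ be the covariance of $A_\omega G$ given $\omega$. Its range is $A_\omega Y$, so we may define the Euclidean seminorm
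$$|x|_\omega=\|\Sigma_\omega^{-1/2}A_\omega x\|_2.$$
We claim that

$$\mathbb E|x|_\omega\ge\|x\|/3.\tag{3}$$

Take $\|x\|=\|y\|=\langle y,x\rangle=1$, and put $x_\pm=\pm\frac34x+G$. With probability at least $0.96$ we have $\|G\|\le1/4$, in which case both $x_\pm$ lie in the unit ball. Therefore

$$\pm\,\mathbb E\,\varphi(\omega,A_\omega x_\pm,y)\ge0.96\big(\tfrac34-\tfrac13\big)-0.01-0.04>\tfrac13.$$

Given $\omega$, Pinsker's inequality bounds the total variation distance between the laws of $A_\omega x_+$ and $A_\omega x_-$ by $\frac34|x|_\omega$. Since $|\varphi|\le1$, we get $\frac23\le\frac32\mathbb E|x|_\omega$, which implies (3).

**An upper bound on average.** Let $\mathcal N$ be a finite $1/2$-net of the unit sphere of $Y$. Let $\nu$ be a probability measure on $\mathcal N$ with full support, and draw $x_0,x_1,\dots$ independently from $\nu$. Put $r=(s+p)/2$ and

$$G=\frac1b\sum_{i\ge1}i^{-1/r}g_ix_i,\qquad b=100\,T\Big(\sum_{i\ge1}i^{-p/r}\Big)^{1/p}.$$

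Conditionally on $(x_i)_{i\ge1}$, the vector $G$ is almost surely a nondegenerate Gaussian, and the type inequality gives $\mathbb E\|G\|\le1/100$. Write $|\cdot|$ for the resulting seminorm, which depends on $\omega$ and $(x_i)_{i\ge1}$. Put $N_\nu(x)=(\mathbb E|x|^s)^{1/s}$. By (3), $N_\nu\ge\|\cdot\|/3$.

Let $a_i=A_\omega x_i$. For $k\ge1$, put $Q=\sum_{i=0}^ka_ia_i^\top$, with pseudoinverse $Q^+$. The $k+1$ numbers $a_i^\top Q^+a_i$ are exchangeable, and their sum is $\operatorname{rank}Q\le d$. Hence $a_0^\top Q^+a_0\le1/2$ except with probability at most $2d/(k+1)$. On that event $a_0a_0^\top\preceq Q/2$, and so

$$a_0a_0^\top\preceq\sum_{i=1}^ka_ia_i^\top\preceq b^2k^{2/r}\,\Sigma_\omega.$$

This says that $|x_0|\le bk^{1/r}$. Taking $k=\lfloor t^r\rfloor$ gives $\mathbb P(|x_0|>bt)\le2d\,t^{-r}$ for $t\ge1$; the bound is trivial for $t<1$. Since $s<r$, integration yields

$$\sum_{x\in\mathcal N}\nu(x)N_\nu(x)^s=\mathbb E|x_0|^s\le\frac{2dr}{r-s}\,b^s=:R^s.\tag{4}$$

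In particular, $N_\nu$ is finite on $\mathcal N$, and hence on $Y$. It is induced by a linear map into $L_s$, because a Euclidean norm $\|v\|_2$ is a fixed multiple of the $L_s$ norm of $\langle g,v\rangle$, with $g$ a standard Gaussian vector.

**Minimax.** Let $\mathcal V$ be the set of vectors $(N(x)^s)_{x\in\mathcal N}$, where $N\ge\|\cdot\|/3$ is a norm induced by a linear map into an $L_s$ space. Taking direct sums shows that $\mathcal V$ is convex.

Suppose that $\mathcal V$ is disjoint from the open convex set $\{v:\max_xv_x<2R^s\}$. Separation gives a probability vector $\nu$ with $\langle\nu,v\rangle\ge2R^s$ on $\mathcal V$. Mixing $\nu$ with the uniform measure, with weights $3/4$ and $1/4$, contradicts (4).

Some admissible $N$ is therefore at most $2R$ on $\mathcal N$, and hence at most $4R$ on the unit sphere. This proves the lemma with $M=12R$. ∎

### C.2 Proof that (a) implies (c)

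**Type.** Apply (a) with $\epsilon=1/8$, and then Lemma 2(ii). Every $X\in\mathcal X$ has a $\Lambda$-dominated eraser of distortion at most $1/4$, with $\Lambda$ independent of $X$. By Lemma 1 and (F1), all the spaces $X$ and $X^*$ have a common type $p>1$ with a common constant.

**Projected erasers.** Apply Lemma 4 to $Y=X^*$. Use the projection of the original eraser given by (a), and let $\varphi$ be its clipped prediction. It follows that $\mathcal X^*$ embeds into $L_s$ for $1<s<p$.

**Linear erasers.** The dominated eraser is still linear. Let $d=\lceil3\Lambda\rceil$. Let $\omega$ consist of independent draws $u_1,\dots,u_d$ from $\pi$ and independent variables $v_1,\dots,v_d$ uniform on $(0,1)$. Define a linear map on the data space by

$$A_\omega z=\big(\langle\hat w(u_j),z\rangle\big)_{j\le d}.$$

Let $\varphi(\omega,a,w)=\mathrm{cl}(a_j)$ for the first $j$ with $\Lambda v_j\le k(w,u_j)$, and let $\varphi=0$ if there is no such $j$. The latter event has probability $(1-1/\Lambda)^d\le e^{-3}$. On its complement, the selected $u_j$ has law $K_w$. The bias is thus at most $1/4+e^{-3}<1/3$. Lemma 4, applied to $Y=X$, shows that $\mathcal X$ embeds into $L_s$.

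**Linear and projected erasers.** Both embeddings hold. Each $X$ is then uniformly isomorphic to a subspace of $L_s$ and, by duality, to a quotient of $L_{s'}$. By (F2), $\mathcal X$ is Euclidean.

**Unrestricted erasers.** Fix any $\epsilon>0$. By (a) and Lemma 2, there is $\Lambda$, independent of $X$, such that on $\mathcal W\times\mathcal Z$

$$\langle w,z\rangle=\int k(w,u)\,\mathrm{cl}(f(u,z))\,\pi(du)+e(w,z),\qquad0\le k\le\Lambda,\quad|e|\le2\epsilon.$$

Let $T$ be as in Definition 4, and let $w_i\in X^*$ and $z_j\in X$ be nonzero. Apply the identity to $w_i/\|w_i\|$ and $z_j/\|z_j\|$. Bound the integral term using $\|T\|\le\delta$, and the error term using $\|(|T_{ij}|)\|\le1$. This gives

$$\Big|\sum_{i,j}T_{ij}\langle w_i,z_j\rangle\Big|\le(\Lambda\delta+2\epsilon)\Big(\sum_i\|w_i\|^2\Big)^{1/2}\Big(\sum_j\|z_j\|^2\Big)^{1/2}.$$

Hence $\Delta_X(\delta)\le\Lambda\delta+2\epsilon$. Let $\delta\to0$ and then $\epsilon\to0$.

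### C.3 Proof that (c) implies (b)

**The first three rows.** The Euclidean case, which includes $s=2$ in the other two rows, follows from Lemma 3(i) by a linear change of coordinates. Now let $1<s<2$. Every finite-dimensional subspace of $L_s$ is $2$-isomorphic to a subspace of some $\ell_s^D$, so we may work with the latter.

Suppose that $J:X\to\ell_s^D$ satisfies $\|z\|\le\|Jz\|\le M\|z\|$. By Hahn–Banach, each $w\in\mathcal W$ equals $J^*\bar w$ for some $\bar w$ with $\|\bar w\|_{s'}\le1$. Apply Lemma 3(iii) to $\bar w$, and map the resulting model back by $J^*$. This is a linear eraser of distortion at most $M\epsilon$.

Suppose instead that $J:X^*\to\ell_s^D$ satisfies $\|w\|/M\le\|Jw\|\le\|w\|$. Each $z\in\mathcal Z$ equals $J^*\bar z$ for some $\bar z$ with $\|\bar z\|_{s'}\le M$. Apply Lemma 3(ii) to $Jw$, and predict $Mf(U,\bar z/M)$. This is a projected eraser of distortion at most $M\epsilon$.

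In both cases we take the extension of least norm, which is unique and depends continuously on its argument.

**The last row.** Choose $B$ with $2\Delta_X(2/B)\le\epsilon$ for all $X\in\mathcal X$. Fix finite $\epsilon$-nets $(w_i)$ of $\mathcal W$ and $(z_j)$ of $\mathcal Z$. We claim that there is a random pair $(a,b)$ of sign vectors with

$$\big|B\,\mathbb E[a_ib_j]-\langle w_i,z_j\rangle\big|\le\epsilon\quad\text{for all }i,j.\tag{5}$$

If not, separation gives a matrix $\psi$ with $\sum|\psi_{ij}|=1$ and

$$\sum\psi_{ij}\langle w_i,z_j\rangle>\epsilon+B\max_{a,b}\sum\psi_{ij}a_ib_j.$$

The maximum is then at most $1/B$. Take $\alpha,\beta$ from (F3) and put

$$\alpha_i'=\alpha_i+\sum_j|\psi_{ij}|,\qquad\beta_j'=\beta_j+\sum_i|\psi_{ij}|,\qquad T_{ij}=\frac{\psi_{ij}}{\sqrt{\alpha'_i\beta'_j}},$$

with $0/0=0$. By (F3), $\|T\|\le2/B$. By Cauchy–Schwarz, $\|(|T_{ij}|)\|\le1$. Test $T$ on the vectors $\sqrt{\alpha_i'}\,w_i$ and $\sqrt{\beta_j'}\,z_j$. Since $\alpha'$ and $\beta'$ both have total mass $2$, we get $\sum\psi_{ij}\langle w_i,z_j\rangle\le2\Delta_X(2/B)\le\epsilon$. This contradiction proves (5).

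The eraser rounds $w$ to a nearest $w_i$, and releases $(a,b)$ together with the bit $a_i$. To predict, it rounds $z$ to a nearest $z_j$ and outputs $Ba_ib_j$. Averaging $N=\lceil B^2/\epsilon^2\rceil$ copies gives distortion at most $4\epsilon$ at cost at most $N\log2$. This completes the proof of Theorem 1. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 2

The upper bounds are in Lemma 3. For the lower bounds we apply Lemma 1.

If $p\ge2$, take $z_i=e_i$ and $w_\sigma=k^{-1/p}\sigma$, with $k=\lfloor(2\epsilon)^{-p}\rfloor$.

If $p<2$, identify $\ell_p^{2^k}$ with $L_p$ of the uniform measure on $\{\pm1\}^k$, where $k=\lfloor(2\epsilon)^{-2}\rfloor$. Let $z_i$ be the $i$th coordinate function and $w_\sigma=k^{-1/2}\sum_i\sigma_iz_i$. Then $\|w_\sigma\|_p\le\|w_\sigma\|_2=1$ and $\langle w_\sigma,z_i\rangle=k^{-1/2}\sigma_i$. ∎

### D.2 Proof of Theorem 3: upper bound

Let $a=\max(p,p')$ and $B=\epsilon^{1-a/2}$. We construct random maps $\Phi_\tau$ on $\mathcal W$ and $\Psi_\tau$ on $\mathcal Z$, with values in the unit ball of a Euclidean space, such that

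$$\big|B\,\mathbb E_\tau\langle\Phi_\tau(w),\Psi_\tau(z)\rangle-\langle w,z\rangle\big|\le\epsilon.\tag{6}$$

They are Mazur maps twisted by imaginary powers, as in complex interpolation. Statement (6) is symmetric in $w$ and $z$, so we may assume that $p\le2$.

Write the singular value decompositions as
$$w=\sum_iP_i^{1/p}u_iv_i^\top,\qquad z=\sum_jQ_j^{1/p'}x_jy_j^\top,$$
with $P_i,Q_j>0$, $\sum P_i\le1$ and $\sum Q_j\le1$. Put $c_{ij}=\langle u_i,x_j\rangle\langle v_i,y_j\rangle$. Cauchy–Schwarz gives $\sum_j|c_{ij}|\le1$. With $\beta=1/p-1/2$ and $\lambda_{ij}=\log(P_i/Q_j)$, we have

$$\langle w,z\rangle=\sum_{i,j}c_{ij}\sqrt{P_iQ_j}\;e^{\beta\lambda_{ij}}.$$

Let $\lambda_0=p'\log(1/\epsilon)$, so that $B=e^{\beta\lambda_0}$. For a standard Cauchy variable $\tau$, define

$$\Phi_\tau(w)=\sum_i\sqrt{P_i}\,e^{\mathrm i\beta\tau\log P_i}u_iv_i^\top,\qquad
\Psi_\tau(z)=\sum_j\sqrt{Q_j}\,e^{\mathrm i\beta\tau(\lambda_0+\log Q_j)}x_jy_j^\top.$$

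We regard $\mathbb C^{D\times D}$ as a real Euclidean space, in which both have norm at most one. Since $\mathbb E\cos(\tau t)=e^{-|t|}$,

$$B\,\mathbb E_\tau\langle\Phi_\tau(w),\Psi_\tau(z)\rangle=\sum_{i,j}c_{ij}\sqrt{P_iQ_j}\;e^{\beta(\lambda_0-|\lambda_{ij}-\lambda_0|)}.$$

The terms of the two sums agree when $\lambda_{ij}\le\lambda_0$. Otherwise they differ by at most
$$|c_{ij}|\sqrt{P_iQ_j}\,e^{\beta\lambda_{ij}}=|c_{ij}|P_ie^{-\lambda_{ij}/p'}\le\epsilon|c_{ij}|P_i.$$
Summing proves (6).

Now release $\tau$ and $\Phi_\tau(w)+G$, with $G$ standard Gaussian, and predict $B\langle\Phi_\tau(w)+G,\Psi_\tau(z)\rangle$. The cost is at most $1/2$ and the variance is at most $2B^2$. Averaging $\lceil B^2/\epsilon^2\rceil=\lceil\epsilon^{-a}\rceil$ copies gives distortion at most $3\epsilon$. ∎

### D.3 Proof of Theorem 3: lower bound

For $p\ge2$, restrict to diagonal matrices and use Theorem 2. For $p<2$, we need a sampling lemma for subspaces.

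As in [11, 12], the proof uses hypercontractivity. The additional point is that, for functions of a subspace of large dimension, Hermite degree $2k$ behaves like degree $k$. This is a low-influence phenomenon of the kind described in [23, Chapter 11], and it is what doubles the exponent.

**Lemma 5.** *Let $m\ge2$ be even and let $\kappa=20000\,m$. The following holds for all sufficiently large $r$, with $D=2\kappa r$. Let $H$ be a uniform $\kappa r$-dimensional subspace of $\mathbb R^D$, and let $V$ be a uniform $r$-dimensional subspace of $H$. If $F$ takes values in $[0,1]$ and $\alpha:=\mathbb EF(V)\ge e^{-m}$, then*

$$\operatorname{Var}\big(\mathbb E[F(V)\mid H]\big)\le\alpha^2/100.$$

*Proof.* View $F$ as a function of a standard Gaussian $D\times r$ matrix, through its column span. It is invariant under permutations and sign changes of the columns. Every Hermite monomial in its expansion therefore has even degree in each column. Let $F_{2k}$ be its component of total degree $2k$.

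**Moment bound.** We claim that, for $1\le k\le m$ and $r$ large in terms of $m$ only,

$$\|F_{2k}\|_m\le m^{k/2}\|F_{2k}\|_2.\tag{7}$$

Assume that $F_{2k}\ne0$, and write $F_{2k}/\|F_{2k}\|_2=\sum_Sh_S$, where $h_S$ collects the monomials that involve exactly the columns in $S$. Evenness gives $1\le|S|\le k$. Orthogonality and symmetry give $\sum_S\|h_S\|_2^2=1$ and $\|h_S\|_2^2\le\binom r{|S|}^{-1}$.

Expand the $m$th moment as a sum of terms $\mathbb E\prod_{j=1}^mh_{S_j}$, and put $t=\sum_j|S_j|\le m^2$. There are three kinds of terms.

- *Some column lies in exactly one $S_j$.* Integrating over that column shows that the term vanishes.
- *Every column used lies in at least two sets, and some column lies in at least three.* Then $|\bigcup_jS_j|\le(t-1)/2$, so for each $t$ there are $O_m(r^{(t-1)/2})$ such terms. By Hölder's inequality and (F4), each is $O_m(r^{-t/2})$. Their total is $O_m(r^{-1/2})$.
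- *Every column used lies in exactly two sets.* By (F5), the term is at most $\prod_j\|h_{S_j}\|_2$. For independent fair signs $\varepsilon_i$, the sum of these products is at most
$$\mathbb E\Big(\sum_S\|h_S\|_2\prod_{i\in S}\varepsilon_i\Big)^m\le(m-1)^{km/2},$$
where the last step is (F4).

The moment is thus at most $(m-1)^{km/2}+O_m(r^{-1/2})$, which proves (7). Hölder's inequality gives $\|F_{2k}\|_2^2=\mathbb E[FF_{2k}]\le\alpha^{1-1/m}\|F_{2k}\|_m$. Since $\alpha\ge e^{-m}$, we obtain

$$\|F_{2k}\|_2^2\le e^2\alpha^2m^k\qquad(1\le k\le m).\tag{8}$$

**Correlation bound.** Let $G$ be a standard Gaussian $D\times\kappa r$ matrix. Let $O,O'$ be independent uniform $\kappa r\times r$ matrices with orthonormal columns. By rotation invariance, the column spans of $G$ and $GO$ have the joint law of $H$ and $V$. Since $H$ is a function of $G$,

$$\operatorname{Var}\big(\mathbb E[F(V)\mid H]\big)\le\operatorname{Var}\big(\mathbb E[F(GO)\mid G]\big)=\mathbb E[F(GO)F(GO')]-\alpha^2.$$

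Condition on $O$ and $O'$. Multiplying them on the right by orthogonal matrices does not change the spans, so we may assume that $O^\top O'=\operatorname{diag}(\rho_1,\dots,\rho_r)$. The pairs formed by the $i$th columns of $GO$ and $GO'$ are then independent pairs of $\rho_i$-correlated standard Gaussian vectors. With $\rho=\|O^\top O'\|$, the Hermite expansion gives

$$\mathbb E[F(GO)F(GO')\mid O,O']-\alpha^2\le\sum_{k\ge1}\rho^{2k}\|F_{2k}\|_2^2.$$

To bound $\rho$, realize $O'$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ a standard Gaussian $\kappa r\times r$ matrix. Applying (F6) to $O^\top\Gamma$ and to $\Gamma$ shows that $\rho\le3/\sqrt\kappa$ with probability tending to one as $r\to\infty$. By (8) and $\|F\|_2\le1$, the variance is at most

$$e^2\alpha^2\sum_{k=1}^m\Big(\frac{9m}\kappa\Big)^k+\Big(\frac9\kappa\Big)^m+\mathbb P\Big(\rho>\frac3{\sqrt\kappa}\Big).$$

The first term is at most $\alpha^2/200$. For large $r$, each of the other two is at most $e^{-2m}/400\le\alpha^2/400$. ∎

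**Completion of the lower bound.** Suppose that $\sup_D\mathsf C_\epsilon(\mathsf S_p^D)<C$, and put $\Lambda=2e^{2C+2}$. Let $m$ be the least even integer with $e^m\ge10\Lambda$, so that $m\le2C+7$. Take $\kappa,r,D$ from Lemma 5. By Lemma 2(i), there is a $\Lambda$-dominated eraser in dimension $D$ of distortion at most $2\epsilon$.

Writing $\Pi$ for orthogonal projections, consider

$$w_V=r^{-1/p}\,\Pi_V,\qquad z_H=(\kappa r)^{-1/p'}\,\Pi_H,\qquad\lambda=\kappa^{-1/p'}.$$

Both matrices have norm one in their respective spaces, and
$$\langle w_V,z_H\rangle/\lambda=\operatorname{tr}(\Pi_V\Pi_H)/r\in[0,1].$$

We compare two experiments. In the first, $V\subset H$ as in Lemma 5, and this ratio equals $1$. In the second, $V$ and $H$ are independent and uniform, and its mean is $1/2$. Clip $f(U,z_H)/\lambda$ to $[0,1]$ and compare its means. The two laws of $(U,H)$ must be at total variation distance at least $1/2-4\epsilon/\lambda$.

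On the other hand, put $\bar k(u)=\mathbb E\,k(w_V,u)$. The same distance equals

$$\frac12\int\mathbb E\,\Big|\,\mathbb E[k(w_V,u)\mid H]-\bar k(u)\Big|\;\pi(du).$$

If $\bar k(u)\ge1/10$, Lemma 5 applies to $F(V)=k(w_V,u)/\Lambda$ and bounds the integrand by $\bar k(u)/10$. Otherwise the integrand is at most $2\bar k(u)\le1/5$. Since $\int\bar k\,d\pi=1$, the distance is at most $3/20$.

It follows that $\epsilon\ge\lambda/12$, that is,

$$(12\epsilon)^{-p'}\le\kappa\le20000\,(2C+7).$$

This completes the proof of Theorem 3. ∎

### D.4 Proof of Corollary 1

For $p\in\{1,\infty\}$, one of $X$ and $X^*$ contains $\ell_1^D$, so Lemma 1 excludes all four classes. For $1<p<\infty$, the positive entries follow from Lemma 3 and Theorem 3.

For the negative entries we use Theorem 1. Let $1<s\le2$. If $t>2$, the spaces $\ell_t^D$ have cotype 2 constant at least of order $D^{1/2-1/t}$, so by (F2) they do not embed into $L_s$.

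It remains to recall the classical fact that the spaces $\mathsf S_t^D$ do not embed into $L_s$ when $t\ne2$. Let $x_{ij}\in L_s$, let $h_{ij}$ be fixed signs, and let $\varepsilon_i,\varepsilon_j'$ be independent fair signs. By (F4), applied pointwise,

$$\mathbb E\Big\|\sum_{i,j}h_{ij}\varepsilon_i\varepsilon'_jx_{ij}\Big\|_s^s\asymp\Big\|\Big(\sum_{i,j}x_{ij}^2\Big)^{1/2}\Big\|_s^s,$$

with absolute constants. The right-hand side does not depend on $h$.

Now take the $x_{ij}$ to be the matrix units of $\mathsf S_t^D$, with $D$ a power of two. The sum has norm $D$ when all $h_{ij}=1$, and norm $D^{1/2+1/t}$ when $h$ is a Hadamard matrix. Any embedding into $L_s$ therefore has constant at least of order $D^{|1/t-1/2|}$, which is unbounded. ∎
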